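# A Girth Threshold for Risk-averse Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Tokekar maximize the Conditional-Value-at-Risk (CVaR) of a random submodular utility over a matroid with their Sequential Greedy Algorithm (SGA). Their guarantee has an additive error of order $k/\alpha$, where $k$ is a curvature and $\alpha$ is the risk level. We ask for which constraints this error is necessary, and show that the answer is governed by the girth of the matroid. Suppose every set of $b$ elements is feasible. If $k<1-1/b$, then SGA at level $\alpha$ matches the optimum at level $\alpha/C$, up to its search step, with $C$ independent of $\alpha$. If $k>1-1/b$, no polynomial-time algorithm does this for any $C$ unless P = NP. For large girth, the best factor is $C=1+\Theta(k/(1-k)^2)$. For arbitrary matroids, we reduce the coefficient $k/(1+k)$ in the original guarantee to $k/2$. The new bound is optimal for every $k\le 1/2$ and every risk level.

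## 1 Introduction

Many planning problems in robotics require a single set to be chosen before its utility is known. Two examples are:

- *Sensor selection:* choose at most $r$ sensors, some of which may fail.
- *Vehicle assignment:* send each vehicle to at most one demand, with uncertain travel times.

In both, the utility $f(S,y)\in[0,\Gamma]$ is monotone submodular in the set $S$ for each scenario $y$, and the feasible sets form a matroid. A risk-averse planner maximizes $\mathrm{CVaR}_\alpha(S)$, the mean utility over the worst $\alpha$-fraction of scenarios.

Zhou and Tokekar [1] introduced SGA for this problem. With search step $\Delta$ and curvature $k$, their guarantee is

$$\mathrm{CVaR}_\alpha(S^G)\ \ge\ \frac{\mathrm{OPT}_\alpha-\Delta}{1+k}-\frac{k}{1+k}\,\Gamma\Big(\frac1\alpha-1\Big).\tag{1}$$

This says nothing once $\alpha\le k/(1+k)$, and they leave the removal of the dependence on $\alpha$ as future work.

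The bound (1) treats all matroids alike. We ask whether the constraint matters: is risk aversion as hard under a sensor budget as under an assignment constraint? It is not. With a sensor budget, an unchosen sensor can replace any chosen one, so small curvature restricts its overlap with the solution in many ways at once. With an assignment constraint, an unchosen option can replace only one chosen option. The deciding parameter is the *girth* of the matroid, the size of its smallest infeasible set.

**Related work.** Maehara [3] ruled out multiplicative approximations for a single set in general. Portfolios of sets avoid this barrier [4, 5, 6]. The journal version of [1] adds a sampling analysis and keeps the additive term in (1) [2].

The curvature in [1] is measured on feasible sets only. It can be much smaller than the *total* curvature $c$ of Conforti and Cornuéjols [7], which involves all sets. For total curvature, Sviridenko, Vondrák and Ward [8] obtained the optimal ratios: $1-c/e$ for submodular maximization and $1+c/(e(1-c))$ for supermodular minimization. The second result, applied to the expected shortfall, is the closest predecessor of our Theorem 1. Both ratios hold for every matroid, so total curvature has no girth threshold.

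Liu, Chong and Pezeshki [9] study the feasible-set notion under the name *partial curvature*. They recover the bounds of [7] when the function has an extension whose total curvature equals its partial curvature. We make no such assumption.

**Contributions.**

- If the girth exceeds $b$ and $k<1-1/b$, the unmodified SGA has a guarantee without the $1/\alpha$ term (Theorem 1).
- This threshold is sharp. For large girth, the loss in Theorem 1 is also of optimal order (Theorem 3(a, b)).
- For every matroid, a change to the greedy score replaces $k/(1+k)$ by $k/2$ in (1) (Theorem 2). Improving on this is NP-hard for $k\le1/2$ (Theorem 3(c)).
- For deterministic submodular maximization with partial curvature $k\le 2/3$, the optimal ratio is $1-k/2$, even under a cardinality constraint (Lemma 1 and Theorem 4).

**Organization of the rest of the paper.** Section 2 fixes notation and Section 3 states the problem. Section 4 gives the algorithmic results and Section 5 the lower bounds. Section 6 discusses what remains open. All proofs are in the appendix.

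## 2 Background and Preliminaries

Let $(\mathcal X,\mathcal I)$ be a matroid of rank $r$ on $n$ elements. We write $S+s$ and $S-s$ for adding and removing an element. For a set function $F$, we write $F(s)=F(\{s\})$ and $F(s\mid S)=F(S+s)-F(S)$.

For each $y$, the function $f(\cdot,y):2^{\mathcal X}\to[0,\Gamma]$ is monotone and submodular, with $f(\emptyset,y)=0$. The distribution of $y$ is arbitrary.

### 2.1 Risk measures

For a threshold $\tau\in[0,\Gamma]$, define the truncated mean, the expected shortfall and the sum of singleton values:

$$F_\tau(S)=\mathbb E\min\{f(S,y),\tau\},\qquad D_\tau(S)=\tau-F_\tau(S),\qquad \ell_\tau(S)=\sum_{s\in S}F_\tau(s).$$

The function $F_\tau$ is monotone submodular. The shortfall $D_\tau(S)=\mathbb E(\tau-f(S,y))_+$ is nondecreasing in $\tau$. Following [10, 1], set

$$H_\alpha(S,\tau)=\tau-\frac{D_\tau(S)}{\alpha}=\frac{F_\tau(S)}\alpha-\tau\Big(\frac1\alpha-1\Big),\qquad \mathrm{CVaR}_\alpha(S)=\max_{\tau\in[0,\Gamma]}H_\alpha(S,\tau).\tag{2}$$

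Let $\mathrm{OPT}_\alpha=H_\alpha(S^\star,\tau^\star)$ be the maximum over $S\in\mathcal I$ and $\tau$. By monotonicity, we may take $S^\star$ to be a base.

### 2.2 Curvature

Let $k(\tau)$ be the least $k\ge0$ such that

$$F_\tau(s\mid S-s)\ \ge\ (1-k)F_\tau(s)\qquad\text{for all } S\in\mathcal I,\ s\in S.\tag{3}$$

This is the curvature over the matroid, as defined in [1], of $H_\alpha(\cdot,\tau)-H_\alpha(\emptyset,\tau)$. It does not depend on $\alpha$. The analysis in [1] uses one number $k_f$ at every threshold, so we set $k_f=\sup_{0<\tau\le\Gamma}k(\tau)$.

## 3 Problem Formulation and Case Studies

### 3.1 Problem Formulation

We replace the additive error by a constant factor in the risk level. An algorithm has **inflation** $C\ge1$ at level $\alpha$ if, given $\Delta>0$, it returns $S\in\mathcal I$ with

$$\mathrm{CVaR}_\alpha(S)\ \ge\ \mathrm{OPT}_{\alpha/C}-\Delta\tag{4}$$

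in time polynomial in the input size and $\Gamma/\Delta$. Since $\mathrm{OPT}_{\alpha/C}\ge H_{\alpha/C}(S^\star,\tau^\star)$, inequality (4) implies a bound at the original level:

$$\mathrm{CVaR}_\alpha(S)\ \ge\ \mathrm{OPT}_\alpha-\Delta-(C-1)(\tau^\star-\mathrm{OPT}_\alpha).\tag{5}$$

One may take $\tau^\star$ to be the Value-at-Risk of $S^\star$. The last term is then proportional to the gap between the Value-at-Risk and the CVaR of the optimal set.

**Problem 1.** Given $k$ and $b$, find the least inflation achievable on instances with $k_f\le k$ and girth greater than $b$.

### 3.2 Case Studies

The two constraints studied in [1] lie at opposite ends of Problem 1.

**Sensor budget.** A cardinality constraint has $b=r$. Fix any $k<1$. If $r\ge2/(1-k)$, Theorem 1 bounds the inflation of SGA in terms of $k$ alone. For smaller $r$, enumeration finds the optimum in polynomial time.

**Assignment constraint.** A partition matroid with one choice per vehicle has $b=1$. By Theorem 3, no finite inflation is possible for general utilities under this constraint, however small $k>0$ is.

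## 4 Algorithm and Analysis

### 4.1 Sequential Greedy with a Singleton Bonus

As in [1], we assume an oracle for $H_\alpha$. The algorithm takes a parameter $\beta\in[0,1]$.

> **Algorithm 1: SGA($\beta$).**
>
> a) *Search over thresholds.* Run stage b) for each $\tau\in\{0,\Delta,2\Delta,\dots\}\cap[0,\Gamma]$.
>
> b) *Greedy selection.* Start from $G=\emptyset$. Until $G$ is a base, add an element $s\notin G$ with $G+s\in\mathcal I$ that maximizes $F_\tau(s\mid G)+\beta F_\tau(s)$. Store $(G,\tau)$.
>
> c) *Best pair.* Return the stored pair $(S^G,\tau^G)$ with the largest value of $H_\alpha$.

SGA(0) is the algorithm of [1]. For every $\beta$, the number of oracle calls is $O(nr\lceil\Gamma/\Delta\rceil)$. Reweighting a modular term inside the greedy score is the idea of the cost-scaled greedy algorithm of Nikolakaki, Ene and Terzi [11]. Using curvature to extract a modular term goes back to [8].

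### 4.2 Performance Analysis

**Theorem 1.** *Suppose the girth exceeds $b$, $k_f\le k$, and $\eta=1-k-1/b>0$. Then SGA(0) has inflation*

$$C=1+\frac{256\,k}{\eta^2}$$

*at every level $\alpha\in(0,1]$.*

**Theorem 2.** *For any matroid, if $k_f\le k\le 1$, then SGA($1-k$) returns $S^G$ with*

$$\mathrm{CVaR}_\alpha(S^G)\ \ge\ \Big(1-\frac k2\Big)(\mathrm{OPT}_\alpha-\Delta)-\frac k2\,\tau^\star\Big(\frac1\alpha-1\Big).$$

Theorem 2 improves both coefficients of (1) for $0<k<1$. If $k_f$ is unknown, one can run $\beta=0,\varepsilon,2\varepsilon,\dots$ and keep the best pair. This gives Theorem 2 with some $k\le k_f+\varepsilon$, and it retains Theorem 1.

The proofs use two lemmas. The first analyzes one greedy run using only feasible sets.

**Lemma 1.** *Let $k(\tau)\le k\le1$, let $G$ be the base built at threshold $\tau$, and let $O$ be any base.*

*(a) If $\beta=0$, then $F_\tau(O)-F_\tau(G)\le k\,\ell_\tau(G\setminus O)$.*

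*(b) If $\beta=1-k$, then $F_\tau(G)\ge(1-k/2)F_\tau(O)$.*

The second lemma is the main step. It says that if a base has small shortfall, then every feasible set outside it has small total singleton value.

**Lemma 2.** *Suppose the girth exceeds $b$, $k(\tau/4)\le k$, and $\eta=1-k-1/b>0$. Then any two bases $G$ and $O$ satisfy*

$$\ell_\tau(G\setminus O)\ \le\ \frac{256}{\eta^2}\,D_\tau(O).$$

Lemma 2 uses curvature at a lower threshold than the one being optimized. Theorem 4 shows that curvature at $\tau$ alone would not suffice.

## 5 Lower Bounds

In a *detection instance*, each scenario specifies which elements work. The utility $f(S,y)$ is $1$ if some element of $S$ works, and $0$ otherwise. Thus $\Gamma=1$. The scenarios are listed explicitly, so CVaR can be evaluated exactly.

**Theorem 3.** *Fix an integer $b\ge1$ and rationals $k\in(0,1)$ and $\alpha\in(0,1]$. Consider detection instances with $k_f\le k$ on partition matroids of capacity $b$ per part. These matroids have girth greater than $b$.*

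*(a) If $k>1-1/b$, no algorithm has finite inflation at level $\alpha$ unless P = NP. If also $\alpha$ is small enough in terms of $k$ and $b$, it is NP-hard to distinguish $\mathrm{OPT}_\alpha=1$ from $\mathrm{OPT}_\alpha=0$.*

*(b) If $k\le1-1/b$, no algorithm has inflation less than $1+c_0k/(1-k)^2$ at level $\alpha$ unless P = NP. Here $c_0>0$ is an absolute constant.*

*(c) If $b=1$ and $k\le1/2$, then for all rationals $\nu\in(0,1]$ and sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_\alpha=\nu$ from*

$$\mathrm{OPT}_\alpha\le\Big[\Big(1-\frac k2\Big)\nu-\frac k2\Big(\frac1\alpha-1\Big)+\varepsilon\Big]_+ .$$

Theorems 1 and 3(a) place the threshold for Problem 1 at $k=1-1/b$. When $b\ge2/(1-k)$, we have $\eta\ge(1-k)/2$. Theorems 1 and 3(b) then show that the least inflation is $1+\Theta(k/(1-k)^2)$, and that SGA attains this order. Theorem 3(c) matches Theorem 2 at every risk level and every optimal value.

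**Theorem 4.** *Fix $k\in(0,2/3]$ and $\varepsilon>0$. Consider deterministic utilities under a cardinality constraint, with $k(\Gamma)\le k$ and optimal value $\Gamma$. No randomized algorithm making polynomially many value queries achieves expected value $(1-k/2+\varepsilon)\Gamma$ on all such instances. This holds even if it may query infeasible sets.*

For a deterministic utility, $F_\Gamma=f$ and $k(\Gamma)$ is the partial curvature of $f$. So Lemma 1(b) is optimal in this range. In particular, the total-curvature ratios $1-k/e$ and $(1-e^{-k})/k$ do not carry over to partial curvature. The latter is the ratio suggested for uniform matroids in the closing section of [1].

## 6 Conclusion and Discussion

The $1/\alpha$ term in (1) can be replaced by a constant inflation of the risk level when $k<1-1/b$, and it cannot when $k>1-1/b$. For arbitrary matroids and $k\le1/2$, its optimal coefficient is $k/2$.

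The hypothesis $k_f<1$ is strong, because at small thresholds it requires different elements to be useful in different scenarios. We have also not optimized the constant 256. Theorem 1 therefore improves on (1) mainly when $\alpha$ or $\tau^\star-\mathrm{OPT}_\alpha$ is small.

At the boundary $k=1-1/b$ with $b\ge2$, SGA has no finite inflation. To see this, take a budget of $b$ and $b$ sensors of which exactly one, chosen uniformly, works. Add one more sensor that works independently with probability $1/b$. The first $b$ sensors never fail together, but SGA may start with the extra sensor.

We do not know whether another algorithm succeeds at the boundary. The optimal coefficient in Theorem 2 for $k>1/2$ also remains open.

## Appendix

### Proof of Lemma 1

We drop the subscript $\tau$. Let $g_1,\dots,g_r$ be the greedy choices, and let $G_i=\{g_1,\dots,g_i\}$. We build bases $B_0=O,B_1,\dots,B_r=G$ with $G_i\subseteq B_i$.

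If $g_i\in B_{i-1}$, put $o_i=g_i$. Otherwise the circuit in $B_{i-1}+g_i$ contains an element outside the independent set $G$; call it $o_i$. Put $Q_i=B_{i-1}-o_i$ and $B_i=Q_i+g_i$. No element of $G$ is ever lost. Hence $o_i=g_i$ exactly when $g_i\in O$, and $o_1,\dots,o_r$ enumerate $O$.

Since $G_{i-1}\subseteq Q_i$ and $B_i\in\mathcal I$, submodularity and (3) give

$$F(B_{i-1})-F(B_i)=F(o_i\mid Q_i)-F(g_i\mid Q_i)\le F(o_i\mid G_{i-1})-(1-k)F(g_i).\tag{6}$$

Also $G_{i-1}+o_i\subseteq B_{i-1}$, so $o_i$ was eligible at step $i$.

(a) The greedy rule gives $F(o_i\mid G_{i-1})\le F(g_i\mid G_{i-1})\le F(g_i)$. So the left side of (6) is at most $kF(g_i)$, and it is zero when $g_i\in O$. Summing over $i$ proves the claim.

(b) The greedy rule bounds the right side of (6) by $F(g_i\mid G_{i-1})-(1-k)F(o_i)$. Summing over $i$,

$$F(O)-F(G)\le F(G)-(1-k)\ell(O)\le F(G)-(1-k)F(O).$$

Rearranging proves the claim. ∎

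### Proof of Lemma 2

The case $\tau=0$ is trivial. Put $T=G\setminus O$, $\theta=\tau/4$, $\delta=\eta/8$ and $u_y(S)=\min\{f(S,y),\theta\}$.

*Step 1: a random base near $O$.* Brualdi's theorem [12] states that for bases $B$ and $G$ there is a bijection $\pi:G\setminus B\to B\setminus G$ such that every $B-\pi(s)+s$ is a base. We use it for random exchanges, as in [13].

Start with $B=O$ and draw $N\sim\mathrm{Bin}(|T|,\delta)$. Repeat the following $N$ times: take the bijection for the current $B$, choose $s\in G\setminus B$ uniformly, and replace $B$ by $B-\pi(s)+s$. All these choices are independent of $y$.

Write the final base as $B=(O\setminus R)\cup A$, where $A$ is the inserted set and $R$ the removed set. At each step the removed element is uniform in $B\setminus G$. Given $N$, the set $A$ is therefore a uniform $N$-subset of $T$, and $R$ is a uniform $N$-subset of $O\setminus G$. Consequently:

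- $A$ contains each element of $T$ independently with probability $\delta$.
- Each element of $O$ lies in $R$ with probability at most $\delta$.

Split $A$ into $A_1$ and $A_2$ by independent fair coins.

*Step 2: curvature along a circuit.* Let $s\in T\setminus A$, and let $Z$ be the circuit in $B+s$. Then $|Z-s|\ge b$, and $B-o+s$ is a base for every $o\in Z-s$. Averaging (3) over these bases gives

$$(1-k)F_\theta(s)\le\mathbb E_y M,\qquad\text{where } M=\frac1{|Z-s|}\sum_{o\in Z-s}u_y(s\mid B-o).\tag{7}$$

We bound $M$ in three cases, which together cover all outcomes.

*Case (i): $f(B,y)\ge2\theta$.* For distinct $o,o'\in B$, subadditivity gives $f(B-o,y)+f(B-o',y)\ge2\theta$. So at most one $o$ has $f(B-o,y)<\theta$. All other terms of $M$ vanish, and $M\le u_y(s)/b$.

*Case (ii): $f(B,y)<2\theta$ and $f(O,y)\ge3\theta$.* Here we use $M\le u_y(s)$. We claim that, for each fixed $y$, this case has probability at most $3\delta$.

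Order $O$, and let $m_o\ge0$ be the marginal value under $f(\cdot,y)$ of $o$ given its predecessors. Then $\sum_om_o=f(O,y)$, and submodularity gives $f(O\setminus R,y)\ge\sum_{o\notin R}m_o$. So the nonnegative loss $f(O,y)-f(O\setminus R,y)$ has mean at most $\delta f(O,y)$. In this case the loss exceeds $f(O,y)/3$, and the claim follows from Markov's inequality.

*Case (iii): $f(O,y)<3\theta$.* Every set $B-o$ contains $A_1$ or $A_2$. Hence $M\le u_y(s\mid A_1)+u_y(s\mid A_2)$.

Fix $s\in T$ and integrate (7) over the event $s\notin A$, which has probability $1-\delta$. The three cases give

$$(1-\delta)(1-k)F_\theta(s)\le\Big(\frac{1-\delta}b+3\delta\Big)F_\theta(s)+E_s,$$

where

$$E_s=\mathbb E\Big[\mathbf 1\{f(O,y)<3\theta\}\big(u_y(s\mid A_1)+u_y(s\mid A_2)\big)\Big].$$

Since $(1-\delta)\eta-3\delta\ge\eta-4\delta=\eta/2$, we obtain

$$\frac\eta2F_\theta(s)\le E_s.\tag{8}$$

*Step 3: summing over $T$.* Each $A_j$ contains the elements of $T$ independently with probability $\delta/2$. For fixed $y$,

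$$\sum_{s\in T}\mathbb E\,u_y(s\mid A_j)\le\sum_{s\in T}\mathbb E\,u_y(s\mid A_j-s)=\frac2\delta\,\mathbb E\sum_{s\in A_j}u_y(s\mid A_j-s)\le\frac2\delta\,\mathbb E\,u_y(A_j)\le\frac{2\theta}\delta .$$

Since $\tau=4\theta$, we also have $\theta\Pr[f(O,y)<3\theta]\le D_\tau(O)$. Hence $\sum_{s\in T}E_s\le4D_\tau(O)/\delta$, and (8) gives $\ell_\theta(T)\le64D_\tau(O)/\eta^2$.

Finally, $\min\{x,\tau\}\le4\min\{x,\theta\}$ for all $x\ge0$, so $\ell_\tau(T)\le4\ell_\theta(T)$. ∎

### Proof of Theorem 1

Let $(O,\tau')$ maximize $H_{\alpha/C}$, with $O$ a base. Put $\tau=\Delta\lfloor\tau'/\Delta\rfloor$, and let $G$ be the base built at $\tau$. Lemmas 1(a) and 2 give

$$D_\tau(G)\le D_\tau(O)+k\,\ell_\tau(G\setminus O)\le C\,D_\tau(O)\le C\,D_{\tau'}(O).$$

Therefore

$$\mathrm{CVaR}_\alpha(S^G)\ge H_\alpha(G,\tau)\ge\tau'-\Delta-\frac C\alpha D_{\tau'}(O)=\mathrm{OPT}_{\alpha/C}-\Delta.\qquad∎$$

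### Proof of Theorem 2

Put $\tau=\Delta\lfloor\tau^\star/\Delta\rfloor$, and let $G$ be the base built at $\tau$. Lemma 1(b) and (2) give

$$H_\alpha(G,\tau)\ge\Big(1-\frac k2\Big)H_\alpha(S^\star,\tau)-\frac k2\,\tau\Big(\frac1\alpha-1\Big).$$

Since $D_\tau(S^\star)\le D_{\tau^\star}(S^\star)$, we have $H_\alpha(S^\star,\tau)\ge\mathrm{OPT}_\alpha-\Delta$. The theorem follows from $\tau\le\tau^\star$ and $\mathrm{CVaR}_\alpha(S^G)\ge H_\alpha(G,\tau)$. ∎

### Proof of Theorem 3

We reduce from Label Cover. An instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:[L]\to[L]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

For every $\gamma\in(0,1)$ there is an $L\ge2$ for which it is NP-hard to distinguish the following cases [14, 15]:

- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than a $\gamma$-fraction of the edges.

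*Construction.* The elements are the triples $(v,a,j)$, where $v$ is a vertex, $a\in[L]$ is a label and $j\in[b]$. A feasible set has at most $b$ elements at each vertex. The parameters are $\lambda\in(0,1]$, $\mu\ge0$ and $t\in[b]$.

A scenario draws a uniform edge $e=(u,v)$ and then one of three types, with probabilities proportional to $\lambda$, $1-\lambda$ and $\mu$. Only the elements named below work.

- *Edge type.* Draw $x\in(\{1,2\}\times[b])^L$ uniformly. Element $(u,a,j)$ works if $x_{\pi_e(a)}=(1,j)$. Element $(v,a,j)$ works if $x_a=(2,j)$.
- *Vertex type.* Draw an endpoint $w$ of $e$ and $x\in[b]^L$ uniformly. Element $(w,a,j)$ works if $x_a=j$.
- *Spare type.* Draw an endpoint $w$, a label $a$ and a $t$-subset $J\subseteq[b]$ uniformly. Element $(w,a,j)$ works if $j\in J$.

The first two types are partition systems in the style of Lund and Yannakakis [16] and Feige [17]. The spare type lowers the curvature while using little probability. There are $O(|E|)$ scenarios.

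Let $q(S)$ be the probability that no element of $S$ works. Then $\mathrm{CVaR}_\alpha(S)=(1-q(S)/\alpha)_+$. Also $F_\tau=\tau F_1$, so $k_f=k(1)$.

*Curvature.* Let $s=(w,a,j)\in S\in\mathcal I$. Suppose $S$ has $m\ge1$ elements at $w$ with label $a$. Put $\sigma=\mu t/L$, and measure probabilities in units of $\Pr[w\in e]/(2b(1+\mu))$. In these units, $F_1(s)=1+\sigma$.

The marginal $F_1(s\mid S-s)$ is the probability that $s$ is the only working element of $S$. Condition on $s$ working.

- In a vertex scenario, the other elements with label $a$ do not work. At most $b-m$ elements at $w$ remain, and each works with probability $1/b$. So $s$ works alone with probability at least $m/b$.
- In a spare scenario, another element works with probability at most $(m-1)(t-1)/(b-1)\le(t-1)m/b$. For $b=1$ this probability is zero.

Hence

$$F_1(s\mid S-s)\ \ge\ (1-\lambda)\frac mb+\sigma\Big(1-(t-1)\frac mb\Big).\tag{9}$$

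If $b=1$, edge scenarios add at least $\lambda/2$ to the right side, because the element at the other endpoint works with conditional probability at most $1/2$.

*YES instances.* At each vertex, take all $b$ elements carrying its label in a satisfying labeling. This set succeeds in every edge scenario and every vertex scenario. Its failure probability is

$$q_Y=\frac{\mu(1-1/L)}{1+\mu}.$$

*NO instances.* Take $\gamma=1/2$. Given a feasible $S$, give each vertex its most frequent label in $S$, breaking ties arbitrarily. We use the following consequence of the concavity of $\log(1-p)$:

$$p_a\in[0,3/4]\ \text{ and }\ \sum_a p_a\le1\quad\Longrightarrow\quad\prod_a(1-p_a)\ge4^{-4/3}>\frac17.$$

Fix $e=(u,v)$. Let $m_a$ count the elements of $S$ that read coordinate $a$ in the edge scenario of $e$. Let $n_a$ count the elements of $S$ at $u$ with label $a$. The edge scenario fails with probability at least $\prod_a(1-m_a/(2b))$. The vertex scenario at $u$ fails with probability $\prod_a(1-n_a/b)$.

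Suppose both failure probabilities are below $1/7$. Then $m_a>3b/2$ and $n_{a'}>3b/4$ for some $a$ and $a'$. So more than $b/2$ elements at each endpoint read coordinate $a$. It follows that $v$ has label $a$, $u$ has label $a'$, and $\pi_e(a')=a$. Thus $e$ is satisfied.

At least half of the edges are unsatisfied. By a union bound, a spare scenario succeeds with probability at most $t/L$. Every feasible $S$ therefore has

$$q(S)\ge q_N=\frac{p+\mu(1-t/L)_+}{1+\mu},\qquad\text{where } p=\frac1{14}\min\Big\{\lambda,\frac{1-\lambda}2\Big\}.$$

*From the gap to inflation.* Add one new element in a part of its own. With probability $1-\alpha$, only this element works. Otherwise draw a scenario as above, in which it does not work. The curvature and girth conditions are preserved.

In a YES instance, $\mathrm{OPT}_{\alpha/C}\ge1-Cq_Y$. In a NO instance, $\mathrm{OPT}_\alpha\le1-q_N$. If $Cq_Y<q_N$, an algorithm with inflation $C$, run with a constant $\Delta<q_N-Cq_Y$, distinguishes the two cases.

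*Part (a).* Take $\mu=0$ and $\lambda=1-b(1-k)\in(0,1)$. By (9), $k_f\le k$. Here $q_Y=0<q_N$, which excludes every finite $C$. For $\alpha\le q_N$, the instance without the new element has $\mathrm{OPT}_\alpha=1$ in the YES case and $\mathrm{OPT}_\alpha=0$ in the NO case.

*Part (b).* Put $z=k/(1-k)$ and $\lambda=1/2$, so that $p=1/56$. Choose $t\in\{1,\lceil z/2\rceil\}$ and $\mu=L/(zt)$. Both choices have $t\le b$, because $b\ge1/(1-k)$.

Now $\sigma=1/z$ and $\sigma(t-1)\le1/2$, so the right side of (9) is at least $\sigma$. Since $\sigma/(1+\sigma)=1-k$, we get $k_f\le k$.

Let $c=p/L$, an absolute constant less than $1$. The choice $t=1$ gives $q_N/q_Y\ge1+p/\mu=1+cz$. The choice $t=\lceil z/2\rceil$ gives $q_N/q_Y\ge p/\mu\ge cz^2/2$. Use the first when $z\le4/c$ and the second otherwise. In both cases,

$$\frac{q_N}{q_Y}\ \ge\ 1+\frac{c^2}8\,z(1+z)=1+\frac{c^2}8\cdot\frac k{(1-k)^2}.$$

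*Part (c).* Take $b=1$, $\mu=0$, $\lambda=2k$ and $\gamma=\alpha\varepsilon$, and omit the new element. By (9) and the sentence following it, each marginal is at least $1-\lambda/2=1-k$ times the singleton value.

In a NO instance, extend $S$ to a base, which is a labeling. The edge scenario of an unsatisfied edge fails with probability exactly $1/4$. So $q(S)\ge k(1-\gamma)/2$.

Now add an independent event of probability $\alpha(1-\nu)$ in which nothing works. This rescales $F_1$ and preserves the curvature. In a YES instance, $\mathrm{OPT}_\alpha=\nu$. In a NO instance,

$$\mathrm{OPT}_\alpha\le\frac1\alpha\Big[\Big(1-\frac{k(1-\gamma)}2\Big)(1-\alpha+\alpha\nu)-(1-\alpha)\Big]_+\le\Big[\Big(1-\frac k2\Big)\nu-\frac k2\Big(\frac1\alpha-1\Big)+\varepsilon\Big]_+.\qquad∎$$

### Proof of Theorem 4

We hide an optimal set, following the symmetry-gap method [18].

*The profile.* On $[0,1]\times[0,\infty)$, define the continuous function

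$$\varphi(x,w)=\begin{cases}x+w-(2xw+w^2)/3,&x+w<1,\\ 1-(1-x)(2-w)/3,&x+w\ge1,\ w<1,\\ 1-(1-x)e^{1-w}/3,&w\ge1.\end{cases}$$

All derivatives below are right derivatives. The gradients on the three regions are

$$\Big(1-\frac{2w}3,\ 1-\frac{2(x+w)}3\Big),\qquad\Big(\frac{2-w}3,\ \frac{1-x}3\Big),\qquad e^{1-w}\Big(\frac13,\ \frac{1-x}3\Big).$$

Within each region, both components are nonnegative and nonincreasing in both variables. Neither increases when we cross into a later region. The two components are equal at $x=0$.

The function $\min\{1,x+w\}$ has the same properties, and hence so does

$$\psi=\frac{3k}2\,\varphi+\Big(1-\frac{3k}2\Big)\min\{1,x+w\}.$$

For $x+w\le1$ we have $\psi=(x+w)-\frac k2\big((x+w)^2-x^2\big)$. For $x+w<1$, both partial derivatives of $\psi$ lie in $[1-k,1]$.

Fix a small $\xi>0$. Put $\rho(x,w)=\big((x-\xi)_+,\ w+\min\{x,\xi\}\big)$ and $h=\psi\circ\rho$. Because the partial derivatives of $\psi$ agree at $x=0$, we have $\nabla h=(\nabla\psi)\circ\rho$. The map $\rho$ is monotone and preserves $x+w$. So $\nabla h$ is nonnegative and nonincreasing, with components in $[1-k,1]$ when $x+w<1$.

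The maximum of $h$ on $x+w\le1$ is $\Gamma:=h(1,0)=1-k(2\xi-\xi^2)/2$, which lies in $[1-\xi,1)$.

*The instance.* Take $n=r^2$ elements, a budget of $r$, and a uniformly random $r$-subset $O$. Define

$$f_O(S)=\min\Big\{\Gamma,\ h\Big(\frac{|S\cap O|}r,\frac{|S\setminus O|}r\Big)\Big\},\qquad f_0(S)=\min\Big\{\Gamma,\ \psi\Big(0,\frac{|S|}r\Big)\Big\}.$$

Before truncation, each marginal is the integral of a partial derivative of $h$ over a segment of length $1/r$. So $f_O$ is monotone and submodular, with $f_O(\emptyset)=0$ and $f_O(O)=\Gamma$. Truncation changes no feasible value. All marginals within feasible sets therefore lie in $[(1-k)/r,\,1/r]$, which gives $k(\Gamma)\le k$.

*Indistinguishability.* Choose a constant $K$ with $\psi(0,K-1)\ge\Gamma$. Then $f_O(S)=f_0(S)$ whenever $|S|\ge Kr$ or $|S\cap O|\le\xi r$. For a fixed $S$ with $|S|<Kr$, and with $m=\lceil\xi r\rceil$,

$$\Pr\big[|S\cap O|\ge m\big]\le\binom{|S|}m r^{-m}\le\frac{K^m}{m!}=e^{-\Omega(r)}.$$

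Fix the algorithm's random bits and run it on $f_0$. By a union bound, with probability $1-o(1)$ over $O$, the functions $f_O$ and $f_0$ agree on all its queries and on its output. In that event it returns the same set on $f_O$, and this set has value at most $\psi(0,1)=1-k/2$.

Averaging over the random bits, some $O$ gives expected ratio at most $(1-k/2)/(1-\xi)+o(1)$. Taking $\xi$ small and $r$ large completes the proof. ∎

## References

1. L. Zhou, P. Tokekar. An approximation algorithm for risk-averse submodular optimization. WAFR 2018. arXiv:1807.09358.
2. L. Zhou, P. Tokekar. Risk-aware submodular optimization for multi-robot coordination. IEEE Trans. Robotics, 2022. arXiv:2003.10492.
3. T. Maehara. Risk averse submodular utility maximization. Oper. Res. Lett., 2015.
4. N. Ohsaka, Y. Yoshida. Portfolio optimization for influence spread. WWW 2017.
5. B. Wilder. Risk-sensitive submodular optimization. AAAI 2018.
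6. T. Soma, Y. Yoshida. Online risk-averse submodular maximization. IJCAI 2021.
7. M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. Discrete Appl. Math., 1984.
8. M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res., 2017. arXiv:1311.4728.
9. Y. Liu, E. K. P. Chong, A. Pezeshki. Improved bounds for the greedy strategy in optimization problems with curvature. arXiv:1705.04195.
10. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. J. Risk, 2000.
11. S. M. Nikolakaki, A. Ene, E. Terzi. An efficient framework for balancing submodularity and cost. KDD 2021. arXiv:2002.07782.
12. R. A. Brualdi. Comments on bases in dependence structures. Bull. Austral. Math. Soc., 1969.
13. N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.
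14. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.
15. R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
16. C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. J. ACM, 1994.
17. U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.
18. J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
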